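\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ws}{w_{\mathrm{syn}}}
\newcommand{\wa}{w_{\mathrm{ad}}}
\DeclareMathOperator{\diag}{diag}

\title[Policy Evaluation with Learned Sample Allocation]{Variance-Reduced Policy Evaluation with Learned Sample Allocation: Algorithms and Exact Instance-Dependent Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $\ell_\infty$ estimation of the value function of a $\gamma$-discounted Markov reward process with $D$ states from $DN$ calls to a generative model. For $N\gtrsim(1-\gamma)^{-2}\log D$, the guarantee of Boveiri and Mohajerin Esfahani is instance optimal up to a factor of order $\sqrt{\log D}$, and only among methods that sample all states equally often. We remove both restrictions. Under equal sampling, and from the same sample size, a model-free algorithm attains the local minimax risk with leading constant arbitrarily close to one. When it may choose which states to sample, the algorithm learns the best allocation and again attains constant one, now against all adaptive algorithms. This saves up to a factor $D$ in the number of samples. It requires only $N\gtrsim(1-\gamma)^{-2}\operatorname{polylog}D$ and memory $D\operatorname{polylog}D$. The upper and lower bounds are non-asymptotic.
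\end{abstract}
\maketitle

\section{Introduction}

A Markov decision process (MDP) describes a controlled system with random transitions, and reinforcement learning asks how well its value functions can be learned from data. In the simplest form of this question, a generative model returns a reward and a next state for any of the $D$ state-action pairs. Model-based methods store estimated transition probabilities. Model-free methods store only a few vectors. As in \cite{JKSW,CLZ}, we use this term when the memory is linear in $D$ up to logarithmic factors.

The worst case is well understood. With $H=(1-\gamma)^{-1}$, accuracy $\epsilon$ costs about $DH^3/\epsilon^2$ samples \cite{AMK}, and the complexity of nonadaptive sampling is known up to absolute constants \cite{ZC}. Variance reduction gives model-free algorithms with this rate \cite{SWWYY,Wai,JKSW}, now at every accuracy \cite{CLZ}.

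Individual instances can be much easier. For policy evaluation, which is the case of a single action, Khamaru et al.\ \cite{KPRWJ} proved a local lower bound of order $\nu/\sqrt N$ when each state is sampled $N$ times. Here $\nu$ is the largest asymptotic standard deviation of an entry of an efficient estimator. Boveiri and Mohajerin Esfahani \cite[Theorem 3]{BM} gave an upper bound with leading term $C\nu\sqrt{\log(D)/N}$ for their Variance-Reduced Cascade Q-learning (VRCQ), as soon as $N\gtrsim H^2\log D$.

This leaves two questions. The first is where the risk lies between the two bounds. The second is whether the same $DN$ samples can be spent better, since the lower bound assumes that they are divided equally. We answer both with an algorithm that we call Allocated Variance-Reduced Evaluation (AVRE, Algorithm \ref{alg:main}). The answers are two Gaussian widths, $\ws$ for synchronous sampling and $\wa$ for adaptive sampling. They satisfy
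\begin{equation}\label{eq:range}
\nu\le\ws\le C\nu\sqrt{\log(2D)},\qquad \ws/\sqrt D\le\wa\le\ws .
\end{equation}

\subsection*{Main Contributions and Connection to Prior Work}\leavevmode

(i) \textbf{The exact leading term under synchronous sampling.} For any small fixed $\alpha$, AVRE has leading error $(1+O(\alpha))\ws/\sqrt N$ with memory $O(D)$ (Theorem \ref{thm:upper}.a). The sample size requirement and the other terms have the same order as in \cite{BM}. Gaussian widths already appear in the Root-SA bounds of Mou et al.\ \cite{MKWBJ}, with an unspecified constant. Those authors raise the question of a unit prefactor for their method. Our epochs use the residual correction of sequential Monte Carlo \cite{Hal,Mun}.

(ii) \textbf{Going below the synchronous lower bound.} With adaptive sampling, the leading error becomes $(1+O(\alpha))\wa/\sqrt N$ (Theorem \ref{thm:upper}.b). This is the error of the best allocation for the unknown instance, and it can be polynomially smaller than the lower bound of \cite{KPRWJ}. Unequal sampling has been studied for independent means \cite{AGS}, for policy optimization with Bernstein confidence widths \cite{ZKB}, and for inference and evaluation in MDPs \cite{ZDL,MHN,RP}. To our knowledge, no earlier result attains the optimal $\ell_\infty$ risk over adaptive algorithms at a finite sample size, with or without a stored model.

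(iii) \textbf{Learning the allocation without a model.} The best allocation depends on the $D\times D$ resolvent of the chain. We find it without storing that matrix, from $H^2\operatorname{polylog}D$ samples per state (Proposition \ref{prop:alloc}). Minimizing a Gaussian width over designs was proposed for linear bandits with known features in \cite{KJKJ}. Our procedure combines Frank--Wolfe steps \cite{FW} with two random sketches. The first is analyzed by hypercontractivity, in the spirit of \cite{KR}. The second is the device used for effective resistances in \cite{SS}.

(iv) \textbf{Lower bounds with constant one.} Theorem \ref{thm:lower} matches both upper bounds. Its adaptive version covers algorithms with unlimited memory that choose each query from all earlier answers. It is a finite-sample form of the H\'ajek--Le Cam bound \cite[Chapter 8]{vdV}, valid from $N\gtrsim H^2\log D$.

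\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Result & Sampling & Leading term of $\sqrt N\times$ error & Required $N$\\ \hline
Variance-reduced TD \cite{KPRWJ} & synchronous & $C\nu\sqrt{\log D}$ & $H^3\log D$\\ \hline
VRCQ \cite{BM} & synchronous & $C\nu\sqrt{\log D}$ & $H^2\log D$\\ \hline
Theorems \ref{thm:upper}.a and \ref{thm:lower} & synchronous & $(1\pm C\alpha)\,\ws$ & $H^2\log D$\\ \hline
Theorems \ref{thm:upper}.b and \ref{thm:lower} & adaptive & $(1\pm C\alpha)\,\wa$ & $H^2\operatorname{polylog}D$\\ \hline
\end{tabular}
\medskip
\caption{Instance-dependent $\ell_\infty$ guarantees with $DN$ samples in total and $\alpha$ fixed.}
\end{table}

Section \ref{sec:setting} defines the model and the two widths. Section \ref{sec:main} gives the algorithms and results, and Section \ref{sec:examples} works through three examples. Section \ref{sec:conclusion} lists open questions. Section \ref{sec:proofs} contains the proofs, with auxiliary lemmas proved in the appendix.

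\textbf{Notations.} We write $\|\cdot\|$ for the $\ell_\infty$-norm and $\E_2X=(\E X^2)^{1/2}$. Products, quotients, powers and inequalities of vectors are entrywise. The letter $g$ denotes a standard Gaussian vector or scalar, independent of everything else, and $\one$ is the all-ones vector. Universal constants $C,c>0$ may change from line to line. Throughout,
\[
H=(1-\gamma)^{-1},\qquad L=\lceil\log(2D)\rceil+1,\qquad \alpha\in(0,1/8].
\]

\section{Setting and Problem Description}\label{sec:setting}

An instance $\cP=(P,r)$ consists of a transition matrix on $D$ states and a vector of mean rewards. Its value function is $\Theta^\star=Gr$, where $G=(I-\gamma P)^{-1}$. We have $\|\xi\|/2\le\|G\xi\|\le H\|\xi\|$ for every $\xi$.

A \emph{query} at $x$ returns a next state $y\sim P(\cdot\,|\,x)$ and an independent reward $\hat r\sim\mathcal N(r(x),\sigma_r^2)$, where $\sigma_r=0$ is allowed. Every query uses fresh randomness. It gives the empirical Bellman operator $\widehat\T(\Theta)(x)=\hat r+\gamma\Theta(y)$ at that state. The Bellman noise $W(x)=\widehat\T(\Theta^\star)(x)-\Theta^\star(x)$ is centered, with variance
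\[
s(x)^2=\sigma_r^2+\gamma^2\operatorname{Var}_{y\sim P(\cdot|x)}\Theta^\star(y).
\]
A \emph{synchronous sample} is one query at every state. A synchronous algorithm uses $N$ such samples. An \emph{adaptive} algorithm makes at most $DN$ queries, each at a state of its choice.

An \emph{allocation} is a positive vector $\lambda$ with $\sum_x\lambda(x)\le D$. It assigns $N\lambda(x)$ queries to $x$. Let $\Lambda_\alpha$ be the set of allocations with $\lambda\ge\alpha\one$. For noise levels $\sigma\in\R^D_{\ge0}$ put
\[
w(\lambda;\sigma)=\E_2\big\|G\big(\sigma g/\sqrt\lambda\big)\big\|,\qquad w(\lambda)=w(\lambda;s).
\]
The two complexity measures are
\[
\ws=w(\one),\qquad \wa=\inf_{\lambda}w(\lambda),
\]
where the infimum is over all allocations. The classical measure is $\nu^2=\max_x\sum_yG(x,y)^2s(y)^2$. The quantity $\gamma v(\cP)+\rho(\cP)$ used in \cite{BM,KPRWJ} lies in $[\nu,2\nu]$.

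The function $w$ is homogeneous of degree $-1/2$, and by Lemma \ref{lem:basic} it is nonincreasing in each entry. That lemma and the bound $\lambda\le D\one$ give \eqref{eq:range}. Replacing $\lambda$ by $(1-\theta)\lambda+\theta\one$ gives
\begin{equation}\label{eq:floor}
\min_{\lambda\in\Lambda_\theta}w(\lambda)\le\wa/\sqrt{1-\theta},\qquad 0<\theta<1.
\end{equation}
Finally, let
\[
b=\max_x\Theta^\star(x)-\min_x\Theta^\star(x),\qquad \cR_N=HbL/N .
\]
Up to a constant, $\cR_N$ is the higher-order term in \cite[Theorem 3]{BM}.

\section{Main Results}\label{sec:main}

We first describe how to apply $G$ approximately without storing it. We then use this tool to learn an allocation, and combine the two in an epoch scheme. The lower bounds come last.

\subsection{Rollouts: Applying the Resolvent without a Model}

For $\eta\in(0,1]$ let $K=\lceil H\log(2/\eta)\rceil$ and $J=\lceil4HL/\eta^2\rceil$. Start one trajectory at each state, and advance all of them with $K$ synchronous samples. Repeat this $J$ times. If $x^j_0=x,x^j_1,\dots,x^j_K$ is the $j$th trajectory from $x$, set
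\[
\widehat G(x,y)=\frac1J\sum_{j=1}^J\sum_{i=0}^{K-1}\gamma^i\,1\{x^j_i=y\}.
\]
We call $\widehat G$ an \emph{$\eta$-rollout matrix}. It costs $KJ\le10H^2L/\eta^3$ synchronous samples and is never stored. For a given $X\in\R^{D\times k}$, either $\widehat GX$ or $\widehat G^\top X$ can be accumulated in memory $O(Dk)$ as the trajectories advance.

\begin{proposition}[Relative accuracy of rollouts]\label{prop:roll}
For every fixed $\xi\in\R^D$, an $\eta$-rollout matrix satisfies
\[
\E_2\|(\widehat G-G)\xi\|\le\eta\|G\xi\|.
\]
\end{proposition}

The error is relative to $\|G\xi\|$, which can be much smaller than $H\|\xi\|$. This is why the auxiliary steps below do not affect the leading constant.

\subsection{Learning the Allocation}

Let $q=4\lceil L/\alpha\rceil$, so that $\|y\|\le\|y\|_q\le e^{\alpha/4}\|y\|$. We replace the $\ell_\infty$-norm in $w$ by the $\ell_q$-norm and optimize over $z=\log\lambda$. The feasible set $\mathcal Z=\{z:e^z\in\Lambda_\alpha\}$ is convex, and its $\ell_\infty$-diameter is at most $\log(D/\alpha)\le q$. The gradient involves the positive semidefinite matrix
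\begin{equation}\label{eq:Q}
Q(y)=\tfrac12\nabla^2\|y\|_q^2=(q-1)\diag(v^{q-2})-(q-2)v^{q-1}(v^{q-1})^\top,\qquad v=y/\|y\|_q .
\end{equation}
We set $Q(0)=0$. In Algorithm \ref{alg:alloc}, $C_0$ is a large universal integer.

\begin{algorithm}[h]
\caption{Allocation for noise levels $\sigma$}\label{alg:alloc}
\begin{algorithmic}
\State $z=0$, \quad $k=C_0q^{10}$, \quad $\eta_0=1/(C_0q^8)$
\For{$2q^5$ iterations}
\State Let $\widehat G,\widehat G'$ be fresh independent $\eta_0$-rollout matrices
\State Write $\widehat A=\widehat G\diag(\sigma e^{-z/2})$ and $\widehat A'=\widehat G'\diag(\sigma e^{-z/2})$
\State Draw a standard Gaussian $\Xi\in\R^{D\times k}$ and compute $Y=\widehat A\,\Xi$
\State Let $\widehat\Sigma=\frac1{kD}\sum_{j=1}^{kD}Q(Yu_j)$, with $u_j$ independent and uniform on $\{\pm k^{-1/2}\}^k$
\State Draw $B\in\R^{D\times k}$ with independent $\mathcal N(0,\widehat\Sigma)$ columns
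\State Compute $(\widehat A')^\top B$, and let $\hat\mu(y)$ be the mean square of the entries in its row $y$
\State Choose $z'\in\mathcal Z$ maximizing $\langle\hat\mu,z'\rangle$, and set $z\gets z+q^{-4}(z'-z)$
\EndFor
\State \Return $\hat\lambda=e^z$
\end{algorithmic}
\end{algorithm}

The matrix $\widehat\Sigma$ is not stored either. We draw the $u_j$ one at a time, and add an independent $\mathcal N(0,Q(Yu_j)/(kD))$ vector to each column of $B$. Each such vector takes $O(D)$ operations, because
\[
Q(y)=\diag(v^{q/2-1})\big[(q-1)I-(q-2)v^{q/2}(v^{q/2})^\top\big]\diag(v^{q/2-1})
\]
and $v^{q/2}$ is a Euclidean unit vector. For $\hat\mu\ne0$, the maximizer is $e^{z'}=\max\{\alpha,\theta\hat\mu\}$, with $\theta$ chosen so that the entries sum to $D$. The computation takes $O(k)$ operations per query and $D^2q^{O(1)}$ further operations.

\begin{proposition}[Near-optimal allocation]\label{prop:alloc}
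For every $\sigma\ge0$, Algorithm \ref{alg:alloc} uses at most $CH^2q^{30}$ synchronous samples and memory $O(Dq^{10})$. It returns $\hat\lambda\in\Lambda_\alpha$ with
\[
\E_2\,w(\hat\lambda;\sigma)\le(1+\alpha)\min_{\lambda\in\Lambda_\alpha}w(\lambda;\sigma).
\]
\end{proposition}

\subsection{Allocated Variance-Reduced Evaluation (AVRE)}

Each epoch of Algorithm \ref{alg:main} estimates the Bellman residual of the current iterate and corrects it with a rollout matrix. The last residual estimate receives almost the whole budget. Only the residual estimates use unequal sampling.

\begin{algorithm}[h]
\caption{Allocated Variance-Reduced Evaluation (AVRE)}\label{alg:main}
\begin{algorithmic}
\Require $N$, $M$, $\alpha$, $\Theta_0$, and a mode (synchronous or adaptive)
\State $n=\lfloor\alpha N/(5M)\rfloor$, \quad $\eta=(10H^2L/n)^{1/3}$
\State $N_m=n$ for $m<M-1$, \quad $N_{M-1}=(1-\alpha)N$
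\For{$m=0,\dots,M-1$}
\If{the mode is synchronous}
\State $\lambda_m=\one$
\Else
\State Let $\hat s$ be the empirical standard deviation of $\widehat\T(\Theta_m)$ over $n$ synchronous samples
\State Let $\lambda_m$ be the output of Algorithm \ref{alg:alloc} for $\sigma=\hat s$
\EndIf
\State Let $\Delta_m(x)$ be the average of $\widehat\T(\Theta_m)(x)-\Theta_m(x)$ over $\lceil N_m\lambda_m(x)\rceil$ fresh queries at $x$
\State $\Theta_{m+1}=\Theta_m+\widehat G\Delta_m$, with a fresh $\eta$-rollout matrix $\widehat G$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sharp non-asymptotic guarantee for AVRE]\label{thm:upper}
For every instance, every $\Theta_0$ and every integer $M\ge1$, Algorithm \ref{alg:main} makes at most $DN$ queries and satisfies
\begin{equation}\label{eq:upper}
\E_2\|\Theta_M-\Theta^\star\|\le(1+C\alpha)\frac{\bar w}{\sqrt N}+\frac{CM}{\alpha^3}\cR_N+\Big(\frac{CMH^2L}{\alpha N}\Big)^{M/3}\|\Theta_0-\Theta^\star\|
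\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] \textbf{Synchronous mode:} $N\ge100M^4\alpha^{-7}H^2L$ and $\bar w=\ws$. The memory is $O(D)$. If the reward noise is only $\sigma_r$-sub-Gaussian, \eqref{eq:upper} holds with $\bar w=4\ws$, where $s$ is defined by the same formula.
\item[(b)] \textbf{Adaptive mode:} $N\ge CM^4H^2(L/\alpha)^{31}$ and $\bar w=\wa$. The memory is $O(D(L/\alpha)^{10})$.
\end{enumerate}
\end{theorem}

\begin{remark}[AVRE versus VRCQ]
Let $\gamma\ge1/2$ and $D\ge2$. For $N\gtrsim H^2L$, the bound in \cite[Theorem 3]{BM} has the form
\[
\E\|\Theta_M-\Theta^\star\|\le C_p\Big\{\nu\sqrt{L/N}+\cR_N+(H^2L/N)^p\|\Theta_0-\Theta^\star\|\Big\},
\]
where a tuning parameter sets $p$. Part (a) with $\alpha=1/8$ and $M=\lceil3p\rceil$ recovers this form, with $\ws$ in place of $\nu\sqrt L$. Part (b) reduces the leading term by a further factor of up to $\sqrt D$.

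Our proofs do not use the analysis of the cascade recursion. The proof of \cite[Lemma 2]{BM} bounds the variance of the twice-filtered noise by the squared step size. For step size $h$ and input of unit variance, that variance tends to $h(1+(1-h)^2)/(2-h)^3\approx h/4$. We therefore compare with the guarantee as stated and do not rely on it.
\end{remark}

\subsection{Matching Lower Bounds}

Let $\mathcal B(\cP,\varrho)$ be the set of instances $\cQ$, with the same $\gamma$ and $\sigma_r$, such that $\mathrm{KL}(\cQ_x\|\cP_x)\le\varrho$ for every $x$. Here $\cP_x$ is the law of one query at $x$.

\begin{theorem}[Local lower bounds with constant one]\label{thm:lower}
Consider either synchronous algorithms and $\bar w=\ws$, or adaptive algorithms and $\bar w=\wa$. For every instance $\cP$ and every $N\ge512\alpha^{-5}H^2L$, there is a random instance $\cQ\in\mathcal B\big(\cP,128L/(\alpha^2N)\big)$ with the following properties.
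\begin{enumerate}
\item[(a)] The output $\widehat\Theta$ of any algorithm in the class, run on $\cQ$, satisfies
\[
\E_2\|\widehat\Theta-\Theta^\star(\cQ)\|\ge(1-C\alpha)\frac{\bar w(\cP)}{\sqrt N}-\frac{C}{\alpha^3}\cR_N(\cP).
\]
The expectation includes $\cQ$. The algorithm may know $\cP$ and the law of $\cQ$.
\item[(b)] The alternatives are on average no harder than $\cP$:
\[
\frac{\E_2\,\bar w(\cQ)}{\sqrt N}\le(1+C\alpha)\frac{\bar w(\cP)}{\sqrt N}+\frac{C}{\alpha^2}\cR_N(\cP).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Instance-dependent upper and lower bounds]
Part (a) bounds the minimax risk over the neighborhood from below, and its leading term matches \eqref{eq:upper}. For fixed $\alpha$ and $M$, the term $\cR_N$ is negligible once $N\gg H^2L^2b^2/\bar w^2$. This is the counterpart of the condition $N\ge H^2b^2/v(\cP)^2$ in the lower bound of \cite{KPRWJ}.

The factor $L$ in the radius is necessary. For $P=I$ and $r=0$, both widths have order $H\sigma_r\sqrt L$, while the constant estimator has error at most $H\sigma_r\sqrt{2\varrho}$ on $\mathcal B(\cP,\varrho)$.
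\end{remark}

\begin{remark}[Several actions]\label{rem:control}
In an MDP, the Q-function of a policy $\pi$ is the value function of the chain $(x,u)\mapsto(y,\pi(y))$ on pairs. Suppose that the optimal policy is unique, with smallest action gap $\Gamma$, and compute the widths from its chain. Conditionally on a preliminary run returning that policy, Theorem \ref{thm:upper} applies to the optimal Q-function.

Theorem \ref{thm:lower} also applies if $N\ge CH^2L\|s\|^2/(\alpha\Gamma)^2$. By \eqref{eq:shift} below, each alternative then moves the Q-function of this policy by less than $\Gamma/2$. The policy stays greedy for its own Q-function, and hence stays optimal.
\end{remark}

\section{Examples}\label{sec:examples}

We take $\gamma\ge1/2$ and $D\ge2$.

\textbf{Example 1} (A polynomial gain with equal noise levels)\textbf{.} Let every state move to state $1$, with $r=0$ and $\sigma_r=1$. Then $\cR_N=0$ and $(G\xi)(x)=\xi(x)+\gamma H\xi(1)$, so
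\[
\nu\asymp H,\qquad \ws\asymp H+\sqrt L,\qquad \wa\asymp H/\sqrt D+\sqrt L .
\]
For the upper bound on $\wa$, give half of the budget to state $1$ and spread the rest evenly. For the lower bound, note that $\lambda(1)\le D$, that at least half of the states have $\lambda(x)\le2$, and that $\|G\xi\|\ge\|\xi\|/2$.

Take $D\asymp H^2$ and a small accuracy $\epsilon$. The guarantee of \cite{BM} asks for order $D^2L/\epsilon^2$ queries. The synchronous optimum has order $D^2/\epsilon^2$, and AVRE uses order $DL/\epsilon^2$. Since $s=\one$, allocating by the noise levels alone would gain nothing. In any instance with exactly one noisy state, the gain is maximal: $\wa=\ws/\sqrt D$.

\textbf{Example 2} (Summed confidence widths are not sharp)\textbf{.} Let $P=\one\one^\top/D$, $r=0$ and $\sigma_r=1$. Then $\wa\le\ws\le\sqrt{2L}+H/\sqrt D$. A bound that adds per-state confidence widths along the chain involves $\|G(s/\sqrt\lambda)\|$. By Jensen's inequality, this is at least $\gamma H$ for every allocation. Thus even the best such bound can miss the true error by a polynomial factor.

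\textbf{Example 3} (The higher-order term is needed)\textbf{.} Let $\sigma_r=0$ and $N\ge H$. In $\cP^0$, take $P=I$, $r(1)=0$, and $r(x)=1$ for $x\ne1$. In $\cP^x$, let the single state $x\neq1$ move to state $1$ with probability $1/(4N)$. All of these instances have $b\le H$ and $\wa/\sqrt N\le H^2/(2N\sqrt D)$. The values of $x$ in $\cP^0$ and $\cP^x$ differ by at least $H^2/(10N)$.

Under $\cP^0$, any adaptive algorithm queries some $x\ne1$ at most $2N$ times on average. Its runs on $\cP^0$ and $\cP^x$ can then be coupled to agree with probability at least $1/2$. On one of the two instances, its expected error is therefore at least $cH^2/N$. Hence the term $\cR_N$ in Theorem \ref{thm:upper}.b is necessary in general, up to the factor $L$.

\section{Conclusion and Future Directions}\label{sec:conclusion}

We identified the leading term of the local minimax risk of policy evaluation, including its constant, for synchronous and for adaptive sampling. A model-free algorithm attains both. Three questions remain open here.

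(i) \textbf{Several actions without a gap.} Remark \ref{rem:control} needs a unique optimal policy, as does one of the guarantees in \cite{KXWJ}. We do not determine the adaptive risk near ties.

(ii) \textbf{Smaller budgets.} Adaptive sampling may allow the leading term to be attained with fewer than $H^2$ queries per state on average.

(iii) \textbf{Cheaper allocation.} We have not optimized the powers of $L/\alpha$, which are too large for practical use. The running time of Algorithm \ref{alg:alloc} is also quadratic in $D$.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Preliminaries}

The first lemma collects standard facts.

\begin{lemma}\label{lem:basic}
Let $X,X'$ be random vectors in $\R^D$.
\begin{enumerate}
\item[(a)] If $\E e^{uX(x)}\le e^{u^2v/2}$ for all $u$ and $x$, then $\E_2\|X\|\le\sqrt{2Lv}$. If the entries are standard Laplace variables, then $\E_2\|X\|\le2L$.
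\item[(b)] Suppose that each vector has independent symmetric entries, and that $|X(x)|$ is stochastically smaller than $|X'(x)|$ for all $x$. Then $\E\varphi(X)\le\E\varphi(X')$ for every convex $\varphi\ge0$.
\item[(c)] If $\varphi$ is a seminorm and $g'$ has the law of $g$ given $\|g\|\le a$, then
\[
\E\varphi(g')^2\ge(1-8De^{-3a^2/8})\,\E\varphi(g)^2 .
\]
\end{enumerate}
\end{lemma}

Part (a) implies that
\begin{equation}\label{eq:wlip}
|w(\lambda;\sigma)-w(\lambda;\sigma')|\le H\sqrt{2L/\alpha}\,\|\sigma-\sigma'\|\qquad\text{for }\lambda\in\Lambda_\alpha .
\end{equation}
The next two lemmas compare the averaged noise with a Gaussian vector and control the estimated noise levels.

\begin{lemma}\label{lem:gauss}
Let $\overline W(x)$ be the average of $n_x\ge n_{\min}$ independent copies of $W(x)$, independently over $x$. With $\mathbf n=(n_x)_x$,
\[
\E_2\|G\overline W\|\le(1+\alpha)\,\E_2\|G(sg/\sqrt{\mathbf n})\|+\frac{4HbL}{\alpha n_{\min}}.
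\]
For $\sigma_r$-sub-Gaussian reward noise, the same holds with $4$ in place of $1+\alpha$.
\end{lemma}

\begin{lemma}\label{lem:std}
For fixed $\Theta$, let $\hat s$ be the empirical standard deviation of $\widehat\T(\Theta)$ over $n$ synchronous samples, with normalization $1/n$. Then
\[
\E_2\|\hat s-s\|\le\|\Theta-\Theta^\star\|+C(b+\sigma_r)\sqrt{L/n}.
\]
\end{lemma}

The last two lemmas concern Algorithm \ref{alg:alloc}. Fix $\sigma\ne0$ and put
\[
A=G\diag(\sigma e^{-z/2}),\qquad f(z)=\E\|Ag\|_q^2,\qquad \mu=-\nabla f(z).
\]
We write $A_y$ for column $y$ of $A$.

\begin{lemma}\label{lem:smooth}
The function $f$ is convex. We have $\mu(y)=A_y^\top\E[Q(Ag)]A_y$ and $\sum_y\mu(y)=f(z)$. For $\|d\|\le1$,
\[
f(z+d)\le f(z)-\langle\mu,d\rangle+q\|d\|^2f(z).
\]
\end{lemma}

\begin{lemma}\label{lem:grad}
In each iteration of Algorithm \ref{alg:alloc}, $\E[\|\hat\mu-\mu\|_1\mid z]\le f(z)/q^2$.
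\end{lemma}

\subsection{Proof of Proposition \ref{prop:roll}}

Let $V=G\xi$, so that $\xi=V-\gamma PV$. Along a trajectory,
\[
\sum_{i<K}\gamma^i\xi(x_i)-V(x_0)=-\gamma^KV(x_K)+\sum_{i<K}\gamma^{i+1}\big(V(x_{i+1})-PV(x_i)\big).
\]
The first term on the right is at most $\eta\|V\|/2$ in absolute value. The second is a martingale. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $\|V\|^2\gamma^2/(1-\gamma^2)\le H\|V\|^2/2$. Average over the $J$ repetitions and apply Lemma \ref{lem:basic}.a, which needs no independence between starting states. The martingale terms contribute at most $\|V\|\sqrt{HL/J}\le\eta\|V\|/2$. \qed

\subsection{Proof of Proposition \ref{prop:alloc}}

The algorithm uses $4q^5$ rollout matrices, each costing at most $CH^2Lq^{24}$ synchronous samples. It stores a bounded number of $D\times k$ matrices. This gives the resource bounds. The error bound is trivial for $\sigma=0$, so assume $\sigma\ne0$.

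Let $z^\star$ minimize $f$ on $\mathcal Z$, and put $f^\star=f(z^\star)$ and $h=q^{-4}$. Convexity, the choice of $z'$ and the diameter bound give
\[
\langle\mu,z'-z\rangle\ge\langle\mu,z^\star-z\rangle+\langle\mu-\hat\mu,z'-z^\star\rangle\ge f(z)-f^\star-q\|\hat\mu-\mu\|_1 .
\]
Apply Lemma \ref{lem:smooth} with $d=h(z'-z)$, for which $q\|d\|^2\le h/q$. Together with Lemma \ref{lem:grad}, this yields
\[
\E[f(z+d)\mid z]\le\big(1-h(1-2/q)\big)f(z)+hf^\star .
\]
Since $e^{z^\star}\le D\one$, Lemma \ref{lem:basic}.b gives $f(0)\le Df^\star$. After $2q^5$ iterations we therefore have
\[
\E f(z)\le\Big(\frac1{1-2/q}+De^{-q}\Big)f^\star\le(1+5/q)f^\star\le(1+\alpha)f^\star .
\]
The claim follows from $w(e^z;\sigma)^2\le f(z)\le e^{\alpha/2}w(e^z;\sigma)^2$ and $e^{\alpha/2}\le1+\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

\textbf{Budget.} In the adaptive mode, the assumption on $N$ ensures that Algorithm \ref{alg:alloc} uses at most $n$ synchronous samples. In either mode, epoch $m$ then uses at most $D(3n+N_m+1)$ queries. The total is at most $D(5Mn+(1-\alpha)N)\le DN$. Moreover $n\ge\alpha N/(10M)$, so
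\begin{equation}\label{eq:eta}
\eta\le\Big(\frac{100MH^2L}{\alpha N}\Big)^{1/3}\le\frac{\alpha^2}M,\qquad H\sqrt{\frac{2L}{\alpha n}}=\sqrt{\frac{\eta^3}{5\alpha}}\le\frac\eta2 .
\end{equation}

\textbf{One epoch.} Put $e_m=\E_2\|\Theta_m-\Theta^\star\|$. Let $\widetilde P$ and $\overline W$ be the empirical transition matrix and the averaged Bellman noise of the queries that define $\Delta_m$. They appear only in the analysis. With $\zeta=\gamma(\widetilde P-P)(\Theta_m-\Theta^\star)$, we have
\[
\Delta_m=(I-\gamma P)(\Theta^\star-\Theta_m)+\overline W+\zeta .
\]
Consequently,
\[
G\Delta_m=\Theta^\star-\Theta_m+G\overline W+G\zeta,\qquad
\Theta_{m+1}-\Theta^\star=G\overline W+G\zeta+(\widehat G-G)\Delta_m .
\]
Given $\Theta_m$ and $\lambda_m$, the queries are fresh, and every state receives at least $\alpha n$ of them. Hoeffding's lemma, Lemma \ref{lem:basic}.a and \eqref{eq:eta} give $\E_2\|G\zeta\|\le\eta e_m/2$. Apply Lemma \ref{lem:gauss} under the same conditioning, and Proposition \ref{prop:roll} conditionally on $\Delta_m$. We obtain
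\begin{equation}\label{eq:epoch}
e_{m+1}\le(1+\eta)\Big\{(1+\alpha)\frac{\E_2w(\lambda_m)}{\sqrt{N_m}}+\frac{4HbL}{\alpha^2n}+\frac\eta2e_m\Big\}+\eta e_m .
\end{equation}

\textbf{The allocation.} In the synchronous mode, $w(\lambda_m)=\ws$. In the adaptive mode, apply Proposition \ref{prop:alloc} conditionally on $\hat s$, and use \eqref{eq:wlip} twice. With \eqref{eq:floor} and Lemma \ref{lem:std}, this gives
\[
\E_2w(\lambda_m)\le(1+2\alpha)\wa+3H\sqrt{2L/\alpha}\,\Big(e_m+C(b+\sigma_r)\sqrt{L/n}\Big).
\]
Every allocation has an entry $\lambda(x)\le1$, and $G(x,x)\ge1$. Hence $\wa\ge\sigma_r$. Since $n\ge CH^2L^2/\alpha^3$, the term containing $\sigma_r$ is at most $\alpha\wa$. After division by $\sqrt{N_m}\ge\sqrt n$, the coefficient of $e_m$ is at most $3\eta/2$, and the term containing $b$ is at most $CHbL/(\alpha n)$. In both modes, \eqref{eq:epoch} therefore becomes
\[
e_{m+1}\le(1+C\alpha)\frac{\bar w}{\sqrt{N_m}}+\frac{CM}{\alpha^3}\cR_N+4\eta e_m .
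\]

\textbf{Combining the epochs.} Since $4\eta\le1/2$, the first $M-1$ epochs give
\[
e_{M-1}\le C\bar w/\sqrt n+CM\alpha^{-3}\cR_N+(4\eta)^{M-1}e_0 .
\]
Substitute this into the last epoch, where $N_{M-1}=(1-\alpha)N$. By \eqref{eq:eta}, we have $\eta/\sqrt n\le C\alpha/\sqrt N$, and \eqref{eq:upper} follows. For sub-Gaussian rewards in the synchronous mode, the only change is that $4$ replaces $1+\alpha$ in \eqref{eq:epoch}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Unless marked otherwise, $G$, $W$, $s$, $b$ and $\bar w$ refer to $\cP$.

\textbf{The alternatives.} In the synchronous case, let $\lambda^\circ=\one$. In the adaptive case, let $\lambda^\circ$ minimize $w$ on $\Lambda_{1/2}$. By \eqref{eq:floor}, $w(\lambda^\circ)\le\sqrt2\,\bar w$ in both cases. Put
\[
\tau_x=(\alpha N\lambda^\circ(x))^{-1/2},\qquad a^2=\frac{64L}\alpha,\qquad T^2=\frac{128L}{\alpha^2N},\qquad \delta=2HT .
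\]
Then $a\tau_x\le T$, and the assumption on $N$ gives $\delta\le\alpha^{3/2}$.

Call $x$ \emph{active} if $s(x)>0$ and $bT\le\alpha s(x)$. For each active $x$, independently draw $t_x$ from $\mathcal N(0,\tau_x^2)$ conditioned on $|t_x|\le a\tau_x$. Set $t_x=0$ at the other states. Define $\cQ$ by leaving inactive states unchanged and giving $\cQ_x$ the density
\[
\exp\big(t_xW(x)/s(x)-\psi_x(t_x)\big),\qquad \psi_x(u)=\log\E e^{uW(x)/s(x)},
\]
with respect to $\cP_x$ at active states. The reward remains Gaussian with variance $\sigma_r^2$ and independent of the next state. Thus $\cQ$ is an instance.

The non-Gaussian part of $W(x)$ lies in an interval of length $b$. Hence $|\psi_x'''|\le(b/s(x))\psi_x''$. Since $\psi_x'(0)=0$ and $\psi_x''(0)=1$, for $|u|\le T$ we get
\begin{equation}\label{eq:psi}
e^{-\alpha}\le\psi_x''(u)\le e^\alpha,\qquad s(x)|\psi_x'(u)-u|\le bT^2 .
\end{equation}
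In particular $\mathrm{KL}(\cQ_x\|\cP_x)=\int_0^{t_x}u\psi_x''(u)\,du\le T^2$, as required.

\textbf{Linearization.} By Pinsker's inequality, each row of $P_\cQ-P$ has $\ell_1$-norm at most $2T$. The identity $G_\cQ-G=\gamma G(P_\cQ-P)G_\cQ$ gives $\|(G_\cQ-G)\xi\|\le\delta\|G_\cQ\xi\|$. Therefore
\begin{equation}\label{eq:res}
\|(G_\cQ-G)\xi\|\le2\delta\|G\xi\|\qquad\text{for all }\xi .
\end{equation}
Under $\cQ$, the mean of $W(x)$ is $s(x)\psi_x'(t_x)$ at active states and zero elsewhere. The Bellman equation gives
\begin{equation}\label{eq:shift}
\Theta^\star(\cQ)-\Theta^\star=G_\cQ\,\E_\cQ W,\qquad \|\Theta^\star(\cQ)-\Theta^\star\|\le2HT\|s\| .
\end{equation}
By Lemma \ref{lem:basic}.b, $\E_2\|G(st)\|\le\sqrt2\,\bar w/\sqrt{\alpha N}$. Combining this with \eqref{eq:psi}--\eqref{eq:shift}, we obtain
\begin{equation}\label{eq:lin}
\E_2\|\Theta^\star(\cQ)-\Theta^\star-G(st)\|\le2\delta\,\E_2\|G(st)\|+HbT^2\le\frac{3\alpha\bar w}{\sqrt N}+HbT^2 .
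\end{equation}

\textbf{The posterior.} Let $\mathcal F$ be generated by the internal randomness of the algorithm and all of its queries and answers. Let $n_x$ be the number of queries at $x$, and let $S_x$ be the sum of the values of $W(x)$ in these queries. The rule for choosing queries does not depend on $t$, so it cancels from the likelihood ratio. Given $\mathcal F$, the active $t_x$ are therefore independent, with densities proportional to $e^{-U_x}$ on $[-a\tau_x,a\tau_x]$, where
\[
U_x(u)=\frac{u^2}{2\tau_x^2}+n_x\psi_x(u)-\frac{uS_x}{s(x)} .
\]
For every state put $\kappa_x=e^\alpha(n_x+\alpha N\lambda^\circ(x))$. At active states, \eqref{eq:psi} gives $e^{-2\alpha}\kappa_x\le U_x''\le\kappa_x$.

Let $m_x$ minimize $U_x$ on its interval. The function $U_x(u)-(u-m_x)^2/(2\tau_x^2)$ is convex and is also minimized at $m_x$. On either side of $m_x$, the posterior distance to $m_x$ is thus stochastically smaller than $\tau_x|g|$. Hence $\E[(t_x-m_x)^2\mid\mathcal F]\le\tau_x^2$.

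If $|m_x|>a\tau_x/2$, Chebyshev's inequality shows that $|t_x|>a\tau_x/4$ has posterior probability at least $1/2$. It follows that
\[
\Pr(|m_x|>a\tau_x/2)\le2\Pr(|t_x|>a\tau_x/4)\le4e^{-a^2/32}.
\]
So the event $\mathcal E$ that $|m_x|\le a\tau_x/2$ for all active $x$ has probability at least $1-4De^{-2L/\alpha}\ge1-\alpha$.

\textbf{Proof of Theorem \ref{thm:lower}.a.} Condition on a history in $\mathcal E$. Then $U_x'(m_x)=0$. The two bounds on $U_x''$ show that, on its interval, the posterior density is at least $e^{-\alpha}$ times the density of $\mathcal N(m_x,1/\kappa_x)$.

Let $g'$ have the law of $g$ given $\|g\|\le a/2$. The variable $m_x+g'(x)/\sqrt{\kappa_x}$ lies in the interval, because $\kappa_x\ge\tau_x^{-2}$. The posterior of $t_x$ therefore dominates $1-2\alpha$ times the law of this variable. We can thus write
\[
t_x=t'_x+\chi_x\,g'(x)/\sqrt{\kappa_x},
\]
where $g'$ is independent of $(t',\chi)$. Here $\chi_x$ is Bernoulli with mean $1-2\alpha$ at active states, and $t'_x=\chi_x=0$ elsewhere.

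For a symmetric random vector $Z$ and a fixed vector $y$, we have $\E\|y-Z\|^2\ge\E\|Z\|^2$. Use this given $(t',\chi)$, and then apply Jensen's inequality in $\chi$. With $s_{\mathrm{act}}$ denoting $s$ restricted to the active states, the conditional risk satisfies
\[
\E_2\|\widehat\Theta-\Theta^\star-G(st)\|\ge(1-2\alpha)\,\E_2\|G(s_{\mathrm{act}}\,g'/\sqrt\kappa)\| .
\]
An inactive state has $s(x)\le bT/\alpha$, and $|g'(x)|/\sqrt{\kappa_x}\le T/2$. Replacing $s_{\mathrm{act}}$ by $s$ therefore costs at most $HbT^2/\alpha$. By Lemma \ref{lem:basic}.c, replacing $g'$ by $g$ costs at most a factor $1-\alpha$, since $8De^{-6L/\alpha}\le\alpha$.

Finally, $\sum_xn_x\le DN$, so $\kappa/(e^\alpha(1+\alpha)N)$ is an allocation. In the synchronous case it equals $\one$. In both cases,
\[
\E_2\|G(sg/\sqrt\kappa)\|\ge\frac{\bar w}{\sqrt{e^\alpha(1+\alpha)N}} .
\]
For every history in $\mathcal E$, the conditional risk is thus at least $(1-C\alpha)\bar w/\sqrt N-HbT^2/\alpha$. Part (a) follows from $\Pr(\mathcal E)\ge1-\alpha$, the bound \eqref{eq:lin}, and $HbT^2=128\cR_N/\alpha^2$.

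\textbf{Proof of Theorem \ref{thm:lower}.b.} Put $d=\|\Theta^\star(\cQ)-\Theta^\star\|$. The standard deviation is a seminorm, so \eqref{eq:psi} gives $s_\cQ\le e^{\alpha/2}s+d\one$. Take $\lambda=\one$ in the synchronous case. In the adaptive case, let $\lambda$ minimize $w$ on $\Lambda_\alpha$. By \eqref{eq:res}, Lemma \ref{lem:basic}.b and \eqref{eq:wlip},
\[
\bar w(\cQ)\le(1+2\delta)\big(e^{\alpha/2}w(\lambda)+H\sqrt{2L/\alpha}\;d\big).
\]
Here $w(\lambda)\le\bar w/\sqrt{1-\alpha}$ and $H\sqrt{2L/(\alpha N)}\le\alpha^2$. The first inequality of \eqref{eq:lin} gives $\E_2d\le2\bar w/\sqrt{\alpha N}+HbT^2$. Substitution proves the claim. \qed

\appendix
\section{Proofs of the Auxiliary Lemmas}

For integrable real variables, write $X\preceq X'$ if $\E\varphi(X)\le\E\varphi(X')$ for all convex $\varphi$. When the means agree, it suffices to test the functions $\varphi(u)=(u-a)_+$. For vectors with independent entries, entrywise domination gives the same inequality for convex functions of the whole vector, by replacing one entry at a time. In particular, the order is preserved under independent sums.

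\subsection{Proof of Lemma \ref{lem:basic}}

(a) The function $\log^2$ is concave on $[e,\infty)$. For $u>0$, Jensen's inequality therefore gives
\[
u\,\E_2\|X\|\le\E_2\log\big(e^{1+u\|X\|}\big)\le1+\log\E e^{u\|X\|}.
\]
In the sub-Gaussian case the right side is at most $L+u^2v/2$, and we optimize over $u$. In the Laplace case, take $u=1/2$ and use $\E e^{\|X\|/2}\le2D$.

(b) For a convex function $\varphi$ on $\R$, the sum $\varphi(u)+\varphi(-u)$ is nondecreasing in $u\ge0$. Hence $X(x)\preceq X'(x)$ for each $x$.

(c) Let $g^{(x)}$ be $g$ with its entry $x$ doubled. A change of variables and part (b) give
\[
\E\big[\varphi(g)^21\{|g(x)|>a\}\big]\le e^{-3a^2/8}\,\E\big[\varphi(g)^2e^{3g(x)^2/8}\big]
=2e^{-3a^2/8}\,\E\varphi(g^{(x)})^2\le8e^{-3a^2/8}\,\E\varphi(g)^2 .
\]
Sum over $x$, and use $\E\varphi(g')^2\ge\E[\varphi(g)^21\{\|g\|\le a\}]$. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}

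\textbf{Transition noise.} Let $X_1,\dots,X_n$ be independent and centered, with $|X_i|\le b$ and common variance $\sigma^2$. Let $\ell$ be an independent standard Laplace variable, and put $\beta=2b/\alpha$. We claim that
\begin{equation}\label{eq:cx}
X_1+\dots+X_n\preceq(1+\alpha)\sigma\sqrt n\,g+\beta\ell .
\end{equation}
We may assume $b>0$. The proof is Lindeberg's replacement argument with Laplace smoothing.

Put $h(u)=\E(u+\beta\ell-a)_+$. Then $h''(u)=e^{-|u-a|/\beta}/(2\beta)$, so $h''(u+y)/h''(u)$ lies between $e^{-|y|/\beta}$ and $e^{|y|/\beta}$. Let $\varsigma=(1+\alpha)\sigma$, and note that $\varsigma/\beta\le\alpha$. Taylor's formula gives
\begin{align*}
\E h(u+X_i)-h(u)&\le\tfrac12\sigma^2e^{\alpha/2}h''(u),\\
\E h(u+\varsigma g)-h(u)&\ge\tfrac12\varsigma^2h''(u)\,\E\Big[g^2\int_0^12(1-v)e^{-\alpha v|g|}\,dv\Big]
\ge\tfrac12\varsigma^2e^{-\alpha\E|g|^3/3}h''(u).
\end{align*}
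The last step is Jensen's inequality. Since $\E|g|^3/3<0.54$ and $(1+\alpha)^2\ge4^\alpha\ge e^{1.04\alpha}$, we conclude that $\E h(u+X_i)\le\E h(u+\varsigma g)$. Replace the $X_i$ one at a time, and use $(u-a)_+\le h(u)$. This proves \eqref{eq:cx}.

\textbf{Gaussian rewards.} Adding the reward noise to \eqref{eq:cx} gives
\[
\overline W(x)\preceq(1+\alpha)\frac{s(x)g(x)}{\sqrt{n_x}}+\frac{2b\,\ell(x)}{\alpha n_x}.
\]
Apply this to the convex function $\|G\cdot\|^2$. The triangle inequality and Lemma \ref{lem:basic}.a give the stated bound.

\textbf{Sub-Gaussian rewards.} It suffices to show that a centered $1$-sub-Gaussian variable $X$ satisfies $X\preceq4g$. Such comparisons are known; see \cite{Zha} for the sharp constant. For $a\ge0$ and $u=a+1$,
\[
\E(X-a)_+\le\frac{e^{u^2/2-ua}}{eu}\le e^{-1/2}e^{-a^2/2}.
\]
On the other hand,
\[
\E(4g-a)_+=\frac4{\sqrt{2\pi}}\int_0^\infty ve^{-(v+a/4)^2/2}\,dv\ge\frac2{\sqrt{2\pi}}e^{-a^2/16},
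\]
which is larger. The case $a<0$ follows by considering $-X$. \qed

\subsection{Proof of Lemma \ref{lem:std}}

Fix a state $x$, and let $W_1,\dots,W_n$ be the Bellman noises of its samples. Put $\tilde s^2=n^{-1}\sum_iW_i^2$ and $\kappa=b+\sigma_r$. The empirical standard deviation is a seminorm bounded by the largest absolute entry. Hence
\[
|\hat s(x)-\tilde s|\le\|\Theta-\Theta^\star\|+\Big|\frac1n\sum_iW_i\Big| .
\]
Each $W_i$ is $\kappa$-sub-Gaussian. Splitting it into its Gaussian and bounded parts also gives $\E W_i^{2j}\le8^jj!\,\kappa^{2j-2}s(x)^2$ for $j\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
\[
|\tilde s^2-s(x)^2|\le C\big(\kappa s(x)\sqrt{u/n}+\kappa^2u/n\big).
\]
This implies $|\tilde s-s(x)|\le C\kappa\sqrt{u/n}$. To see it, divide by $s(x)$ if $s(x)>\kappa\sqrt{u/n}$, and take square roots otherwise. A union bound over the states and integration in $u$ finish the proof. \qed

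\subsection{Proof of Lemma \ref{lem:smooth}}

The map $a\mapsto\E\|G(ag)\|_q^2$ is convex. By Lemma \ref{lem:basic}.b, it is nondecreasing in each entry of $a\ge0$. Each entry of $\sigma e^{-z/2}$ is convex in $z$, so $f$ is convex. Monotonicity and homogeneity also give
\[
f(z+u\one)=e^{-u}f(z),\qquad f(z+d)\le e^{\|d\|}f(z).
\]
The first identity implies $\sum_y\mu(y)=f(z)$.

Put $\varphi=\|\cdot\|_q^2$. By \eqref{eq:Q} and H\"older's inequality,
\begin{equation}\label{eq:Qbound}
0\le\xi^\top Q(y)\xi\le(q-1)\|\xi\|_q^2 .
\end{equation}
Thus $\nabla\varphi$ is Lipschitz. Also $Ag\ne0$ almost surely, so we may differentiate twice under the expectation. Gaussian integration by parts gives
\[
\mu(y)=\tfrac12\E\big[g(y)A_y^\top\nabla\varphi(Ag)\big]=A_y^\top\E[Q(Ag)]A_y .
\]
The second derivative of $f$ in the direction $d$ is
\[
\tfrac12\E\big[(A(dg))^\top Q(Ag)\,A(dg)\big]+\tfrac14\E\big\langle\nabla\varphi(Ag),A(d^2g)\big\rangle .
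\]
Use \eqref{eq:Qbound}, the bound $\langle\nabla\varphi(y),\xi\rangle\le2\|y\|_q\|\xi\|_q$, the Cauchy--Schwarz inequality and Lemma \ref{lem:basic}.b. They bound this expression by $\frac q2\|d\|^2f(z)$. On the segment from $z$ to $z+d$, the function $f$ is at most $e\,f(z)$. Taylor's formula gives the last claim. \qed

\subsection{Proof of Lemma \ref{lem:grad}}

We condition on $z$ and write $f=f(z)$. For a matrix $X$, let $|X|_1$ be the sum of the absolute values of its entries. Let $\nu(X)$ be the largest Euclidean norm of a row.

\textbf{Basic bounds.} By the Cauchy--Schwarz inequality, for any square matrix $S$,
\begin{equation}\label{eq:l1}
\sum_y|X_y^\top SX_y|\le\nu(X)^2|S|_1 .
\end{equation}
Moreover $\nu(X)^2\le\E_g\|Xg\|^2$. Apply Proposition \ref{prop:roll} to $\xi=\sigma e^{-z/2}g$, conditionally on $g$. For $E=\widehat A-A$, and equally for $E=\widehat A'-A$, this gives
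\begin{equation}\label{eq:rows}
\nu(A)^2\le f,\qquad \E\,\nu(E)^2\le\E\|Eg\|^2\le\eta_0^2f .
\end{equation}

If $\|v\|_q=1$ and $0\le j\le3$, then $\sum_x|v(x)|^{q-j}\le D^{j/q}\le\sqrt2$. For two such vectors and $j\in\{q-2,q-1\}$, the mean value theorem gives $\|v^j-(v')^j\|_1\le Cq\|v-v'\|$. Normalizing $y$ and $y'$ in $\ell_q$ gives $\|v-v'\|\le4\|y-y'\|/\|y\|$. From \eqref{eq:Q} we conclude that, for $y\ne0$,
\begin{equation}\label{eq:Qlip}
|Q(y)|_1\le4q,\qquad |Q(y)-Q(y')|_1\le Cq^2\min\Big\{1,\frac{\|y-y'\|}{\|y\|}\Big\}.
\end{equation}
The second bound also holds for $y'=0$.

Let $\Sigma^\circ=\frac1{kD}\sum_jQ(A\Xi u_j)$. We pass from $\mu$ to $\hat\mu$ through
\[
\mu_1(y)=A_y^\top\Sigma^\circ A_y,\qquad \mu_2(y)=A_y^\top\widehat\Sigma A_y,\qquad \mu_3(y)=\tfrac1k\|B^\top A_y\|_2^2 .
\]

\textbf{The first sketch.} Fix $y$ and put $h(g)=A_y^\top Q(Ag)A_y+f/D$. Lemma \ref{lem:basic}.b gives $\|A_y\|_q^2\le f$. By \eqref{eq:Qbound}, we have $f/D\le h\le qf$, and hence $h\le qD\,\E h$.

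Given the sign vectors, $\Xi u_i$ and $\Xi u_j$ are standard Gaussian vectors with correlation $\rho=\langle u_i,u_j\rangle$. We use Gaussian hypercontractivity in its two-function form \cite[Section 11.1]{ODo}: for $\rho$-correlated standard Gaussian vectors $g,g'$,
\[
\E[h(g)h(g')]\le\big(\E|h(g)|^{1+|\rho|}\big)^{2/(1+|\rho|)} .
\]
For our $h$, the right side is at most $(qD)^{2|\rho|}(\E h)^2$.

For $i\ne j$, we have $\E\rho^2=1/k$ and $\E e^{u\rho}\le e^{u^2/(2k)}$. Since $\log(qD)\le q$ and $k\ge q^2$,
\[
\E(qD)^{2|\rho|}-1\le2q\,\E\big[|\rho|e^{2q|\rho|}\big]\le Cq/\sqrt k .
\]
The average $\frac1{kD}\sum_jh(\Xi u_j)=\mu_1(y)+f/D$ has mean $\E h=\mu(y)+f/D$. Separating diagonal and off-diagonal terms, its variance is at most $(q/k+Cq/\sqrt k)(\E h)^2$. The numbers $\mu(y)+f/D$ sum to $2f$, so
\[
\E\|\mu_1-\mu\|_1\le C\sqrt q\,k^{-1/4}f .
\]

\textbf{The first rollout matrix.} Each $\Xi u_j$ is a standard Gaussian vector independent of $E=\widehat A-A$. The norm $\|Ag\|$ is at least the absolute value of a centered Gaussian variable with standard deviation $\nu(A)>0$. Hence $\E\|Ag\|^{-2/3}\le C\nu(A)^{-2/3}$. Using \eqref{eq:Qlip}, the bound $\min\{1,u\}\le\sqrt u$ and H\"older's inequality, we get
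\[
\E|\widehat\Sigma-\Sigma^\circ|_1\le Cq^2\big(\E\|Eg\|^2\big)^{1/4}\big(\E\|Ag\|^{-2/3}\big)^{3/4}\le Cq^2\sqrt{\eta_0}\,f^{1/4}\nu(A)^{-1/2}.
\]
By \eqref{eq:l1} and \eqref{eq:rows}, it follows that $\E\|\mu_2-\mu_1\|_1\le Cq^2\sqrt{\eta_0}\,f$.

\textbf{The second sketch.} Given $\widehat\Sigma$, the variable $\mu_3(y)$ is $\mu_2(y)/k$ times a chi-squared variable with $k$ degrees of freedom. By \eqref{eq:l1}--\eqref{eq:Qlip}, we have $\sum_y\mu_2(y)\le4qf$. Hence $\E\|\mu_3-\mu_2\|_1\le4qf\sqrt{2/k}$.

\textbf{The second rollout matrix.} Now let $E=\widehat A'-A$, which is independent of $(\widehat\Sigma,B)$. With $\|\cdot\|_F$ denoting the Frobenius norm,
\[
\|\hat\mu-\mu_3\|_1\le\tfrac1k\|E^\top B\|_F\big(2\|A^\top B\|_F+\|E^\top B\|_F\big).
\]
By \eqref{eq:l1}--\eqref{eq:Qlip}, we have $\frac1k\E\|A^\top B\|_F^2\le4qf$ and $\frac1k\E\|E^\top B\|_F^2\le4q\eta_0^2f$. The Cauchy--Schwarz inequality gives $\E\|\hat\mu-\mu_3\|_1\le12q\eta_0f$.

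Adding the four bounds yields
\[
\E\|\hat\mu-\mu\|_1\le C\big(\sqrt q\,k^{-1/4}+q^2\sqrt{\eta_0}\big)f\le CC_0^{-1/4}f/q^2 ,
\]
where $C$ does not depend on $C_0$. This is at most $f/q^2$ when $C_0$ is large enough. \qed

\end{document}
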